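# An Exact Characterization Theorem for Probabilistic Fuzzy Fixpoint Logic under Discounting or Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding fixpoints to the fuzzy description logic of *probably* yields a quantitative probabilistic μ-calculus, whose concepts denote values of stochastic games. We determine its expressive power. The yardstick is a real-valued monadic second-order logic over unravellings of Markov chains, with arbitrary quantification over sets of nodes and linear arithmetic on their probability weights. We prove that a sentence of this logic is non-expansive wrt. Kantorovich behavioural distance iff it is *equal* to a fixpoint concept; no approximation is involved. This analogue of the Janin-Walukiewicz theorem holds over all discrete models if the future is discounted, and over models of finite expected running time if it is not. In both cases it also holds over the finite models among them. Without discounting or termination, it fails even up to approximation: given four crisp atomic concepts, some non-expansive sentence has uniform distance at least 1/4 from every concept, and from every formula of the Łukasiewicz μ-calculus.

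## 1 Introduction

Many quantities attached to a probabilistic system are defined by recursion. Typical cases are the probability of reaching a goal and the best expected price obtainable by waiting for offers. The standard language for such quantities is the quantitative probabilistic μ-calculus [Huth and Kwiatkowska, 1997; McIver and Morgan, 2007], which combines minima, maxima and fixpoints with a modality $\mathsf P$, *probably*, that takes expected truth values. Its fixpoint-free part, with constant shifts, is the fuzzy description logic $\mathcal{ALC}(\mathsf P)$.

Wild, Schröder, Pattinson and König [2019] prove a van Benthem theorem for $\mathcal{ALC}(\mathsf P)$: probabilistic fuzzy first-order formulae that are non-expansive wrt. behavioural distance can be approximated by concepts of bounded rank. For the classical μ-calculus, the corresponding result is the theorem of Janin and Walukiewicz [1996], which identifies it as the bisimulation-invariant fragment of monadic second-order logic (MSO). Mio and Simpson [2017] cite this theorem when asking how far quantitative μ-calculi play an equally fundamental role for probabilistic systems.

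We give an answer for the fixpoint extension $\mu\mathcal{ALC}(\mathsf P)$ of $\mathcal{ALC}(\mathsf P)$. Our ambient logic $\mathsf{MSO}(\mathsf W)$ quantifies over sets of nodes in the unravelling of a model. It can add, subtract and compare their total probability weights, and return the result as a truth value. We show that *the non-expansive fragment of $\mathsf{MSO}(\mathsf W)$ is exactly $\mu\mathcal{ALC}(\mathsf P)$, provided that the future is discounted or the expected running time is finite*. Thus, whatever global constraints and quantifier alternations occur in its definition, a non-expansive quantity is the value of a perfect-information game with finitely many control states. We also show that the proviso is needed, even for an approximate characterization, once crisp atomic concepts are available.

The classical proof goes through tree automata, which are not available here: weight constraints express NP-hard properties of trees of height one. Instead, we differentiate. Grafting a tree of infinitesimal weight onto a model yields a *derivative* of the given sentence, and a composition argument shows that only finitely many iterated derivatives exist. By invariance, raising the probability of an existing successor has the same effect as grafting a fresh copy of it. So the derivatives determine the gradient of the sentence with respect to the successor distribution, and they become the control states of the game.

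The central arguments appear in the main text; the remaining proofs are in the appendix.

**Related Work.** The quantitative characterization theorems on which we build [Wild et al., 2018; 2019; Wild and Schröder, 2021] are first-order and approximate. Our ambient logic is incomparable with the first-order logic of Wild et al. [2019], which can multiply probabilities (Remark 6.3). The coalgebraic Janin-Walukiewicz theorems of Enqvist et al. [2017] concern two-valued logics whose atoms inspect single transitions. Quantitative μ-calculi with discounting and with constant shifts are related to behavioural distances by de Alfaro et al. [2003; 2008]. Linear weight terms in MSO go back at least to Arnborg et al. [1991]. Without discounting, $\mathsf{MSO}(\mathsf W)$ contains MSO with the almost-sure path quantifier, which is undecidable on the binary tree [Bojańczyk et al., 2019; Berthon et al., 2021].

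We adapt the composition method of Feferman and Vaught [1959] and use the max-min representation of piecewise linear functions [Ovchinnikov, 2002]. Our counterexample borrows the amplification technique for probabilistic automata [Freivalds, 1981; Gimbert and Oualhadj, 2010] and the idea of simulating such automata by quantification over trees [Berthon et al., 2021].

## 2 Fixpoint and Second-Order Logics

Fix a *discount factor* $\gamma\in(0,1]$ and a finite set of *atomic concepts*, each declared either *crisp* or *fuzzy*. There is a single role. A *model* consists of a set of *states* and, for each state $a$,

- a value $A(a)\in[0,1]$ for each atomic concept $A$, which lies in $\{0,1\}$ if $A$ is crisp;
- a function $r_a$ on states that is either a discrete probability distribution or zero.

If $r_a$ is zero, then $a$ is *blocking*. A designated crisp atomic concept $\mathsf{End}$ holds precisely at the blocking states. The *mode* of a state is its valuation of the crisp atomic concepts.

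*Concepts* of $\mu\mathcal{ALC}(\mathsf P)$ are the closed expressions of the grammar

$$C,D::=q\mid A\mid Z\mid C\ominus q\mid\neg C\mid C\sqcap D\mid\mathsf PC\mid\mu Z.\,C\qquad(q\in[0,1]).$$

In $\mu Z.\,C$, each free occurrence of $Z$ in $C$ must be *positive* (under an even number of negations) and *guarded* (under some $\mathsf P$). The connectives denote $\max(C-q,0)$, $1-C$ and $\min(C,D)$, the binder $\mu$ takes least fixpoints, and $\sqcup$ is dual to $\sqcap$. For any bounded real function $f$ on states, we put

$$(\mathsf Pf)(a)=\gamma\sum_{a'}r_a(a')f(a').$$

E.g. $\mu Z.\,\mathsf{Offer}\sqcup\mathsf PZ$ is the value of optimally accepting an offer. If $\gamma=1$ and $\mathsf{End}=\neg\mathsf P1$ is the only crisp atomic concept, then the fixpoint-free concepts with rational constants form the logic studied by Wild et al. [2019].

The *unravelling* of a state $a$ is the tree of finite paths of positive probability from $a$. A node $y$ inherits the atomic concepts of its last state and has *weight*

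$$w(y)=\gamma^{|y|}\Pr(y),$$

where $|y|$ counts transitions. Maximal branches are called *runs*. We call $a$ *summable* if $\sum_yw(y)<\infty$. For $\gamma<1$, every state is summable. For $\gamma=1$, summability means finite expected running time. We write $\mathcal T$ for the set of finite trees up to isomorphism, and identify a tree with its root.

A *reward* is an expression $u=c+\sum_An_AA$ with $c\in\mathbb R$ and $n_A\in\mathbb Z$. A *term* has the form

$$t=c+\langle u_1,X_1\rangle+\dots+\langle u_k,X_k\rangle,\qquad\langle u,X\rangle=\sum_{y\in X}w(y)u(y),$$

where $c\in\mathbb R$, the $u_i$ are rewards and the $X_i$ are variables for sets of nodes. A sum that does not converge absolutely is read as $0$; this never happens at summable states. We write $t^\circ=t-c$ for the *homogeneous part* of $t$. *Formulae* of $\mathsf{MSO}(\mathsf W)$ are given by

$$\phi,\psi::=X\subseteq Y\mid\mathsf{succ}(X,Y)\mid\mathsf{root}(X)\mid t\ge0\mid[t]\mid\phi\ominus q\mid\neg\phi\mid\phi\sqcap\psi\mid\exists X.\,\phi.$$

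The first four forms are two-valued: $\mathsf{succ}(X,Y)$ says that some node in $X$ has a child in $Y$, and $\mathsf{root}(X)$ says that $X$ contains the root. The formula $[t]$ denotes $t$ truncated to $[0,1]$. The quantifier $\exists$ takes suprema over all sets of nodes, and its dual $\forall$ takes infima. The value of a sentence at a state is its value on the unravelling.

Singletons, ancestry and runs are definable as usual, and $\langle A-1,\{y\}\rangle\ge0$ says that $A(y)=1$. For $\gamma=1$, the logic also defines the probability of any MSO-definable Borel set $\psi$ of runs, possibly with parameters. Indeed, by outer regularity,

$$\Pr[\psi]=\inf\{\langle1,Y\rangle\mid Y\text{ is an antichain that meets every run in }\psi\}.\tag{1}$$

Comparing weights below a node $y$ with $\langle q,\{y\}\rangle$ expresses threshold conditions at $y$, and these can be nested as in PCTL\*. A quite different example is the sentence stating that some set of children of the root has weight exactly $\gamma/2$. It encodes the Partition problem, and its value can change when a child is split into two copies.

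## 3 Behavioural Distance

**Definition 3.1.** *Behavioural distance* is the least $[0,1]$-valued function $d$ on pairs of states such that

$$d(a,b)=\max\Big(\max_A|A(a)-A(b)|,\ \ \gamma\inf_\nu\mathrm E_\nu(d)\Big).\tag{2}$$

Here $\nu$ ranges over the couplings of $r_a$ and $r_b$, and the second entry is omitted if $a$ or $b$ is blocking. States of different models are compared in the disjoint union. A real function $f$ on a class of states is *non-expansive* if $|f(a)-f(b)|\le d(a,b)$ throughout the class.

This is the usual Kantorovich distance (cf. [van Breugel and Worrell, 2005]). For $\gamma=1$, it is the distance that Wild et al. [2019] describe by a game. States of different modes have distance $1$.

**Lemma 3.2.** *Concepts are non-expansive.*

*Proof.* Atomic concepts are non-expansive. The connectives and $\mathsf P$ preserve this property, and so do arbitrary suprema. Least fixpoints are obtained by ordinal iteration. ∎

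**Lemma 3.3.** *For every summable state $a$ and every $\epsilon>0$, there is $b\in\mathcal T$ with $d(a,b)\le\epsilon$.*

*Proof.* Choose a finite, non-empty, ancestor-closed set $U$ of nodes whose complement has weight at most $\epsilon$. At each node of $U$, replace the children outside $U$, if any, by a single leaf carrying their total probability. Applying (2) inductively from the leaves bounds the distance to the resulting tree by the total weight of the replaced children. ∎

We can now state our results, proved in Sections 6 and 7.

**Theorem 3.4 (Exact characterization).** *Let $\mathcal K$ be a class of summable states that contains all finite trees. For $Q\colon\mathcal K\to[0,1]$, the following are equivalent.*

1. *$Q$ is defined by a $\mu\mathcal{ALC}(\mathsf P)$-concept.*
2. *$Q$ is non-expansive and is defined by an $\mathsf{MSO}(\mathsf W)$-sentence.*
3. *$Q$ is non-expansive and agrees on finite trees with an $\mathsf{MSO}(\mathsf W)$-sentence.*

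For $\gamma<1$, the class $\mathcal K$ may consist of all states, or of all states in finite models. By item 3, expressive completeness does not depend on how sentences are interpreted on cyclic or infinite models.

**Theorem 3.5 (Failure without termination).** *Let $\gamma=1$, and assume four crisp atomic concepts besides $\mathsf{End}$. There is a sentence $\chi$, non-expansive on all models, such that every concept $C$ satisfies*

$$\sup_a|\chi(a)-C(a)|\ge\tfrac14,$$

*even when $a$ ranges only over models with 16 states. The same holds for formulae $C$ of the Łukasiewicz modal μ-calculus.*

## 4 Systems of Equations

We work with systems of equations in place of nested fixpoints. Their solutions may take values outside $[0,1]$.

**Definition 4.1.** Let $\mathcal D$ be a finite set of bounded real functions, on all states or on $\mathcal T$. The *basic expressions* over $\mathcal D$ are

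$$c,\qquad c\pm A,\qquad c+\mathsf Pg\qquad(c\in\mathbb R,\ A\text{ fuzzy},\ g\in\mathcal D).$$

We call $\mathcal D$ *closed* if every $f\in\mathcal D$ agrees, on the states of each mode, with a finite maximum of finite minima of basic expressions over $\mathcal D$.

**Lemma 4.2.** *Let $\mathcal D$ be a closed set of non-expansive functions on $\mathcal T$. Every $[0,1]$-valued member of $\mathcal D$ agrees on $\mathcal T$ with a concept.*

*Proof.* Since $d\le1$, each $g\in\mathcal D$ has a shift $\hat g=g+c_g$ with values in $[0,1]$. Take $c_g=0$ where possible. We have $\mathsf Pg=\mathsf P\hat g-\gamma c_g$ at non-blocking states and $\mathsf Pg=0$ at blocking ones, so the $\hat g$ again form a closed set.

Truncation to $[0,1]$ commutes with maxima and minima, so we may truncate each basic expression. A truncated shift of $C$ is a constant or has one of the forms $C\ominus q$ and $\neg(\neg C\ominus q)$. Modes are distinguished by crisp atomic concepts. Hence the $\hat g$ solve a finite system $Z_g=C_g(\bar Z)$ in which all variables are positive and guarded. On a finite tree the solution is unique, by induction on height. It is therefore the least solution, whose components are concepts by Bekić's principle [Arnold and Niwiński, 2001]. ∎

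The converse is a version of the game semantics of the calculus [McIver and Morgan, 2007].

**Lemma 4.3.** *Every concept belongs to a closed set of functions on all states, and agrees on summable states with an $\mathsf{MSO}(\mathsf W)$-sentence.*

To establish closedness, we use Ovchinnikov's representation [2002] in the following form, which makes no assumption on dimension.

**Lemma 4.4.** *Let $f$ be a real function on a convex set, continuous on every line segment. Let $E$ be a finite set of affine functions such that at each point, $f$ agrees with some member of $E$. Then for all points $p,p'$ there is $e\in E$ with $e(p)\ge f(p)$ and $e(p')\le f(p')$, and $f$ is a maximum of minima of members of $E$.*

## 5 Infinitesimal Composition

All trees in this section are finite. We first pass to two-valued formulae.

**Definition 5.1.** A *test* is a formula with one real parameter $s$. It is built by Boolean operations, including truth constants, and set quantifiers from $X\subseteq Y$, $\mathsf{succ}(X,Y)$, $\mathsf{root}(X)$ and inequalities

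$$t+\eta s\ge0\qquad(t\text{ a term},\ \eta\in\{-1,0,1\}).$$

A test without free set variables *describes* $f\colon\mathcal T\to\mathbb R$ if, in each tree $b$, it holds for all $s<f(b)$ and fails for all $s>f(b)$.

**Lemma 5.2.**

1. *The restriction of any sentence to $\mathcal T$ is described by a test.*
2. *Let $\theta$ describe $f$, and let $b\in\mathcal T$. Then $f(b)=\pm t(b,\bar X)$ for some term $t$ of $\theta$ and some valuation $\bar X$ in $b$.*

*Proof.* For item 1, we express $\phi\ge e$ and $\phi>e$ for all $e=c\pm s$, by induction on $\phi$. For $\ge$, use

$$\begin{aligned}
[t]\ge e&\iff 0\ge e\ \text{ or }\ (t\ge e\text{ and }1\ge e),\\
\phi\ominus q\ge e&\iff0\ge e\ \text{ or }\ \phi\ge e+q,\\
\neg\phi\ge e&\iff\text{not }\phi>1-e.
\end{aligned}$$

Two-valued atoms are handled by case distinction, and $\sqcap$ becomes conjunction. The quantifier $\exists$ commutes with the comparison since the tree is finite. The clauses for $>$ are analogous.

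For item 2, there are only finitely many values $\pm t(b,\bar X)$, and the truth value of $\theta$ is locally constant in $s$ away from them. It is not locally constant at $f(b)$. ∎

Let $\bot$ be the one-node tree in which all atomic concepts except $\mathsf{End}$ have value $0$.

**Definition 5.3 (Grafting).** A *context* is a tree $T$ whose root has a distinguished child $z$ isomorphic to $\bot$. For $b\in\mathcal T$ and $0<\epsilon<w(z)$, the tree $T[\epsilon b]$ arises by attaching a fresh copy of $b$ to the root with probability $\epsilon/\gamma$, and lowering the probability of $z$ by the same amount. The *derivative* of $f\colon\mathcal T\to\mathbb R$ at $T$ is given, where the limit exists, by

$$\partial_Tf(b)=\lim_{\epsilon\downarrow0}\frac{f(T[\epsilon b])-f(T)}{\epsilon}.$$

In $T[\epsilon b]$, the weights of $b$ are multiplied by $\epsilon$, the weight of $z$ drops by $\epsilon$, and all other weights are as in $T$.

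Fix a test $\theta_0$. Let $H$ be the set of homogeneous parts of its terms. Let $K$ consist of their constant parts and of all numbers $-h(\bot,\bar X)$, for $h\in H$ and $\bar X$ a valuation in $\bot$. Both sets are finite. Let $\Theta$ be the set of tests that

- use only set variables occurring in $\theta_0$,
- have quantifier depth at most that of $\theta_0$, and
- use only terms $c+h$ with $c\in K$ and $h\in H$.

There are finitely many atoms and the depth is bounded, so *$\Theta$ is finite up to equivalence*. The next lemma absorbs an arbitrary context, with all its real parameters, into this finite set.

**Lemma 5.4 (Composition).** *Let $\theta\in\Theta$, let $T$ be a context with a valuation $\bar X$, and let $v\in\mathbb R$. There is $\theta'\in\Theta$, of no greater quantifier depth and with no additional free set variables, with the following property. For every tree $b$, valuation $\bar Y$ in $b$ and real $s$,*

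$$T[\epsilon b],\ \bar X\cup\bar Y,\ v+\epsilon s\models\theta\quad\iff\quad b,\ \bar Y,\ s\models\theta'$$

*for all sufficiently small $\epsilon>0$.*

*Proof.* Induction on $\theta$. The left side of an inequality $c+h+\eta s\ge0$ evaluates to

$$\big(c+h(T,\bar X)+\eta v\big)\ +\ \epsilon\big(-h(\bot,\bar X\cap\{z\})+h(b,\bar Y)+\eta s\big).$$

If the first bracket is non-zero, its sign decides the inequality for small $\epsilon$, and $\theta'$ is a truth constant. Otherwise, $\theta'$ says that the second bracket is non-negative. This test is in $\Theta$ by the choice of $K$.

The other atoms translate as follows.

- $\mathsf{root}(X)$ becomes its truth value in $T$.
- $X\subseteq Y$ becomes false if it fails in $T$, and is kept otherwise.
- $\mathsf{succ}(X,Y)$ becomes true if it holds in $T$. Otherwise it becomes $\mathsf{succ}(X,Y)\vee\mathsf{root}(Y)$ if the root of $T$ is in $X$, and is kept if not.

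The translation commutes with Boolean operations. Finally, $\exists X.\,\theta$ becomes $\bigvee_{U\subseteq T}\exists X.\,\theta'_U$, where $\theta'_U$ is the translation of $\theta$ when $X$ has value $U$ in $T$. As $T$ and $b$ have finitely many subsets, one bound on $\epsilon$ serves all choices. ∎

Let $\mathcal D$ be the set of non-expansive functions $\mathcal T\to\mathbb R$ described by tests in $\Theta$. A test describes at most one function, so $\mathcal D$ is finite.

**Lemma 5.5.** *For $f\in\mathcal D$ and every context $T$, the derivative $\partial_Tf$ exists, vanishes at $\bot$, and belongs to $\mathcal D$.*

*Proof.* Let $q_\epsilon(b)$ be the difference quotient in Definition 5.3. By (2),

$$d(T[\epsilon b],T[\epsilon b'])\le\epsilon\,d(b,b'),\qquad d(T[\epsilon\bot],T)=0.$$

So $q_\epsilon$ is non-expansive and vanishes at $\bot$. In particular, $|q_\epsilon|\le1$.

Apply Lemma 5.4 to a test describing $f$, with $v=f(T)$. If $b,s\models\theta'$, then $s\le q_\epsilon(b)$ for all small $\epsilon$. Otherwise, $s\ge q_\epsilon(b)$ for all small $\epsilon$. Hence no $s$ lies strictly between the lower and upper limits of $q_\epsilon(b)$. Thus $q_\epsilon$ converges pointwise, and $\theta'$ describes the limit, which is again non-expansive. ∎

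## 6 Proof of the Main Result

It remains to recover the functions in $\mathcal D$ from their derivatives.

**Lemma 6.1 (Linearization).** *The set $\mathcal D$ is closed.*

*Proof.* Fix $f\in\mathcal D$ and a non-blocking mode. Let $x$ range over valuations of the fuzzy atomic concepts, and $\pi$ over finitely supported distributions on $\mathcal T$. Identify $(x,\pi)$ with the tree whose root has the given mode, fuzzy values $x$ and successor distribution $\pi$. Every tree of this mode has distance $0$ from such a tree, by merging isomorphic children. The pairs $(x,\pi)$ form a convex set on which all basic expressions are affine. By (2),

$$|f(x,\pi)-f(x',\pi')|\le\max\big(\|x-x'\|_\infty,\ \tfrac\gamma2\|\pi-\pi'\|_1\big).\tag{3}$$

By Lemma 4.4, it suffices to find finitely many basic expressions such that $f$ agrees with one of them at each point.

*Affine pieces.* Fix distinct trees $b_1,\dots,b_k$ other than $\bot$, and consider the polytope of pairs $(x,\pi)$ with

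$$\pi=\sum_ip_i\,b_i+\Big(1-\sum_ip_i\Big)\bot.$$

In its interior, all trees have the same nodes. For a term $t$ allowed in $\Theta$ and a fixed valuation, $\pm t$ is there an affine function

$$\kappa+n\cdot x+\sum_i\beta_ip_i.\tag{4}$$

The vector $n$ is integral, since the root has weight $1$ and rewards have integer coefficients on atomic concepts. The constant $\kappa$ depends only on $t$, the sign, the mode, and which sets contain the root and the child $\bot$. So $\kappa$ lies in a finite set $K'$ that is *independent of $b_1,\dots,b_k$*.

By Lemma 5.2, $f$ agrees at each interior point with one of the finitely many functions (4). Call an interior point *generic* if distinct such functions take distinct values there. Generic points are dense. Since $f$ is continuous, it coincides with a single function (4) in a neighbourhood of each generic point.

*Slopes.* Let $T$ be a generic point, viewed as a context, and put $g=\partial_Tf$. By Lemma 5.5, $g\in\mathcal D$ and $g(\bot)=0$. Raising $p_i$ by $\epsilon/\gamma$ produces a tree at distance $0$ from $T[\epsilon b_i]$, since the latter just divides the probability of $b_i$ between two copies. Therefore $\beta_i=\gamma\,g(b_i)$ for every $i$, and near $T$ we have

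$$f=\kappa+n\cdot x+\mathsf Pg.$$

Now move each coordinate of $x$ by a small $\delta$ and one $p_i$ by $\delta/\gamma$, choosing directions that increase (4). By (3), we obtain $\|n\|_1+|g(b_i)|\le1$. Moving only $x$ gives $\|n\|_1\le1$ also when $k=0$. As $n$ is integral, either $n=0$, or $\pm n$ is a unit vector and all $\beta_i$ vanish. So at $T$, the function $f$ agrees with a member of the finite set

$$E=\{\kappa,\ \kappa\pm A,\ \kappa+\mathsf Pg\mid\kappa\in K',\ A\text{ fuzzy},\ g\in\mathcal D\}.$$

The points of the polytope at which $f$ agrees with some member of $E$ form a closed set. This set contains the generic points, so it is the whole polytope. Every $(x,\pi)$ lies in such a polytope, and $E$ is the same for all of them, as required.

For a blocking mode, the same argument applies with $\pi$ omitted. It yields pieces $\kappa$ and $\kappa\pm A$. ∎

*Proof of Theorem 3.4.* Lemmas 3.2 and 4.3 show that 1 implies 2, and 2 trivially implies 3. Assume 3. By Lemma 5.2, some test $\theta_0$ describes the restriction of $Q$ to $\mathcal T$. This restriction belongs to the associated set $\mathcal D$. By Lemmas 6.1 and 4.2, it agrees with a concept $C$ on $\mathcal T$. Both $Q$ and $C$ are non-expansive on $\mathcal K$, so they agree on all of $\mathcal K$ by Lemma 3.3. ∎

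Over the signatures used by Wild et al. [2019], real constants can be avoided.

**Proposition 6.2.** *Suppose that $\gamma$ is rational and $\mathsf{End}$ is the only crisp atomic concept. Then Theorem 3.4 also holds with both logics restricted to rational constants.*

**Remark 6.3.** Linearity of terms is needed for exactness. Let $\gamma=1$, let $A$ be crisp, and put $p=\mathsf PA$. The first-order logic of Wild et al. [2019] defines $\min(p^2,\frac14)$ by sampling two successors independently. This quantity is non-expansive. However, by Lemma 4.3, every concept is piecewise affine in $p$ on a root with two fixed leaves of probabilities $p$ and $1-p$.

## 7 Non-Terminating Models

Let $\gamma=1$, and let $A_1,\dots,A_4$ be crisp. On infinite runs, alternating set quantifiers can force one player to commit to an experiment without knowing its outcomes. This produces non-expansive quantities that no concept approximates.

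Consider four coins, each toss of which *succeeds* or *fails*.

- A *trial* of length $n\ge1$ tosses the coins in the order $(13)^n24$. It is *good* if all tosses of coins 1 and 2 succeed. It is *bad* if all tosses of coin 3 fail or the toss of coin 4 fails. It may be both.
- A *round* is a non-empty finite sequence of trials. It is *lost* if all its trials are bad. It is *won* if it is not lost and all its trials are good.
- An *experiment* is a non-empty finite sequence of rounds. It is *won* if some round is won and no earlier round is lost.

We write experiments as words whose letters name a coin and flag the ends of rounds and of the experiment. Winning is a regular property of the letters and outcomes. It is also *monotone*, i.e. preserved by turning failures into successes. Let $H_\lambda(\rho)$ be the probability of winning the experiment $\lambda$ with independent tosses, where coin $j$ has success probability $\rho_j$. Put

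$$h(\rho)=\sup_\lambda H_\lambda(\rho),\qquad\rho(x)=\big(\tfrac12,\ x,\ \tfrac34,\ 1-0.24\,x^2\big).$$

**Lemma 7.1.** *For $k\ge3$, we have $h(\rho(2^{-k}))=1$ and $h(\rho(3\cdot2^{-k}))\le\frac12$.*

*Proof.* A trial of length $n$ is good with probability $G_n=2^{-n}x$. Independently, it is bad with probability $L_n=4^{-n}+0.24\,x^2(1-4^{-n})$. With $\zeta=2^{-n}/x$,

$$(G_n-L_n)/x^2=\zeta-\zeta^2-0.24\,(1-4^{-n}).$$

For $x=2^{-k}$, take $n=k+1$. Then $\zeta=\frac12$, so $G_n>L_n$. Repeating a round of $m$ such trials sufficiently often gives a winning probability arbitrarily close to

$$\frac{G_n^m(1-L_n^m)}{G_n^m(1-L_n^m)+L_n^m},$$

which tends to $1$ as $m$ grows.

For $x=3\cdot2^{-k}$, no value of $\zeta$ lies strictly between $\frac13$ and $\frac23$. So $\zeta-\zeta^2\le\frac29<0.24\cdot\frac{15}{16}$, which gives $G_n\le L_n$ for $n\ge2$. For $n=1$, the same follows from $\zeta>1$. Every round is thus at least as likely to be lost as to be won. Summing over the first round that is won or lost gives $H_\lambda\le\frac12$. ∎

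Along a run $a_0,a_1,\dots$, put $p_j(t)=(\mathsf PA_j)(a_t)$. Let $\alpha_j=\liminf_tp_j(t)$ if the run is infinite, and $\alpha_j=1$ if it is finite. Note that $h(1,1,1,1)=1$. Define

$$F(a)=\mathrm E\big(h(\alpha)\big),$$

with the expectation taken over runs from $a$.

**Lemma 7.2.** *$F$ is non-expansive on all models.*

*Proof.* Let $\epsilon>0$. Couple the runs from $a$ and $b$ step by step. Until the first mismatch of modes, use at time $t$ a coupling that is optimal in (2) up to $\epsilon2^{-t-1}$; afterwards, continue independently. Then $d(a_t,b_t)+\epsilon2^{-t}$, stopped at a mismatch or at termination, is a non-negative supermartingale. So a mismatch occurs with probability at most $d(a,b)+\epsilon$.

Let $m_t$ be the conditional probability, given both runs up to time $t$, that the first mismatch occurs at time $t+1$. Since $\mathrm E(\sum_tm_t)\le1$, we have $m_t\to0$ almost surely. Before a mismatch, the values $p_j(t)$ of the two runs differ by at most $m_t$. Hence almost surely, runs without a mismatch have the same $\alpha$. This gives $|F(a)-F(b)|\le d(a,b)+\epsilon$. ∎

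We define $F$ by the sentence

$$\chi=\forall B.\ \exists\bar X.\ \forall Z_1,\dots,Z_4.\ \Pr[\mathsf{win}].$$

The nodes of $B$ cut a run into *blocks*, each extending from a $B$-node to just before the next one, if any. The sets $\bar X$ label every node with a letter or a blank, and a block takes the label of its first node. If this label names coin $j$, the block yields a toss. The toss fails iff the block contains a $Z_j$-node and the first such node is followed on the run by a node violating $A_j$.

A run satisfies $\mathsf{win}$ if it contains only finitely many $B$-nodes, or if its block labels consist of blanks, then an experiment won by the tosses, then only blanks. This condition is MSO-definable and Borel, so $\chi$ is a sentence by (1).

**Lemma 7.3.** *$\chi=F$ on all models.*

The idea is that the minimizing player makes the blocks long and picks the sampled positions at random. The maximizing player then learns almost nothing about the outcomes, and can do no better than fix an experiment suited to $\alpha$.

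*Proof of Theorem 3.5.* By Lemmas 7.2 and 7.3, $\chi$ is non-expansive. Consider the model on $\{0,1\}^4$ in which $A_j$ is the $j$-th coordinate and every step resamples the coordinates independently with probabilities $\rho(x)$. There, $\chi=h(\rho(x))$.

The value of a concept at a fixed state of this model is first-order definable from $x$ over the real field with parameters, since least fixpoints of definable maps on $[0,1]^{16}$ are definable. So it is a bounded semialgebraic function of $x$. By the monotonicity theorem [van den Dries, 1998], such a function is monotone on some interval $(0,\delta)$, and thus has a limit as $x\downarrow0$. Lemma 7.1 now yields a uniform error of at least $\frac14$. The Łukasiewicz connectives and scalar multiplication are semialgebraic as well, so the same argument covers the Łukasiewicz μ-calculus. ∎

## 8 Conclusions

Under discounting or finite expected running time, the probabilistic μ-calculus with constant shifts is exactly the non-expansive fragment of monadic second-order logic with linear weight arithmetic. The proof uses only finite trees, so it also yields the finite-model version. For undiscounted non-terminating systems with crisp labels, the non-expansive fragment is strictly larger, and no logic with semialgebraic semantics on finite chains approximates it.

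We leave open whether that larger fragment has a natural syntax. It also remains to characterize the sentences that are invariant under two-valued probabilistic bisimilarity but discontinuous, and to treat several roles or non-deterministic choice.

## A Appendix: Omitted Proofs

### Proof of Lemma 4.3

Take the Fischer-Ladner closure of the concept $C$. This is the finite set generated from $C$ by unfolding outermost fixpoints and taking immediate subconcepts of other concepts. By guardedness, repeated unfolding turns each member into a propositional combination of constants, atomic concepts and concepts $\mathsf PD$ with $D$ in the closure. Let $\mathcal D$ consist of the functions $\pm D$ for such $D$. Maxima of minima of basic expressions over $\mathcal D$ are stable under maxima, minima, constant shifts and change of sign, so $\mathcal D$ is closed.

For each $f\in\mathcal D$ and each mode, write $f=\max_i\min_je_{ij}$, with fixed finite index ranges. Each $e_{ij}$ has the form $u$ or $u+\mathsf Pg$, where $u$ is a reward. *Strategies* $\sigma$ and $\tau$ choose an index $i$ and an index $j$, respectively, for each pair of a node and a member of $\mathcal D$.

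Two strategies determine a partial labelling of the unravelling of $a$. The root is labelled $C$. A node labelled $f$ *earns* the reward $u$ of the selected expression. If that expression is $u+\mathsf Pg$, the children of the node are labelled $g$; otherwise its descendants stay unlabelled. Let $Y_u$ be the set of nodes earning $u$. The *payoff* is the term $\sum_u\langle u,Y_u\rangle$.

Let $R_n$ be the weighted sum of the rewards earned at depths below $n$, plus the weighted sum of the values of the labels at depth $n$. Then $R_0=C(a)$, and $R_n$ converges to the payoff if $a$ is summable. If $\sigma$ always picks a maximizing $i$, then $R_n$ is non-decreasing for every $\tau$. For any $\sigma$, if $\tau$ picks a minimizing $j$ for the chosen $i$, then $R_n$ is non-increasing. Hence

$$C(a)=\sup_\sigma\inf_\tau\Big[\sum_u\langle u,Y_u\rangle\Big],$$

where truncation is harmless because $C(a)\in[0,1]$. Strategies are coded by tuples of sets, from which the $Y_u$ are definable by two-valued formulae. So the right side is the value of a sentence. ∎

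### Proof of Lemma 4.4

Parametrize the segment from $p$ to $p'$ by $[0,1]$. Distinct restrictions of members of $E$ meet in finitely many points. By continuity, $f$ is therefore piecewise affine on the segment, with pieces from $E$.

Let $\ell$ be the affine function on the segment that agrees with $f$ at both ends. If the first piece of $f-\ell$ has non-positive slope, let $e\in E$ give that piece. Otherwise, let $e$ give the piece immediately to the left of the first positive zero of $f-\ell$. In both cases, $e-\ell$ is non-increasing and vanishes somewhere in $[0,1]$. So $e(p)\ge f(p)$ and $e(p')\le f(p')$.

Put $E_p=\{e\in E\mid e(p)\ge f(p)\}$. We have shown that $\min E_p\le f$ everywhere, with equality at $p$. Thus $f=\max_p\min E_p$, and only finitely many sets $E_p$ occur. ∎

### Proof of Proposition 6.2

The translation of Lemma 4.3 preserves rationality. In the other direction, the constants in Lemma 6.1 are rational, so only the shifts $c_g$ in Lemma 4.2 need attention. If $\sup g-\inf g<1$, a rational shift exists. If $\sup g-\inf g=1$, we show that $\inf g$ is rational.

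There are just two modes. Let $g^-$ and $g^+$ be the minimum and maximum of $g$ on blocking trees. These are extrema of a rational piecewise affine function on a cube, so they are rational. Let $e$ range over the set $E$ from Lemma 6.1, with $\inf e$ taken over non-blocking trees. Choose $\delta\in(0,1)$ below all non-zero numbers among

$$1-(\sup g-\inf g),\qquad g^--\inf g,\qquad\sup g-g^+,\qquad|\inf g-\inf e|\qquad(g\in\mathcal D).$$

It suffices to show that $g(b)-g(b')>1-\delta$ implies that $\inf g$ is rational. We use induction on the height of $b$.

The assumption gives $\sup g-\inf g=1$, with $g(b)>\sup g-\delta$ and $g(b')<\inf g+\delta$. If $b$ is blocking, then $\sup g=g^+$. If $b'$ is blocking, then $\inf g=g^-$. In both cases we are done.

Otherwise, Lemma 4.4 gives $e$ with $e(b)\ge g(b)$ and $e(b')\le g(b')$. As $e$ varies by at most $1$, we obtain $|\inf g-\inf e|<\delta$, so $\inf g=\inf e$. This is rational if $e$ is $\kappa$ or $\kappa\pm A$. If $e=\kappa+\mathsf Pg'$, then some children $b_1$ of $b$ and $b_1'$ of $b'$ satisfy $g'(b_1)-g'(b_1')>1-\delta$. By induction, $\inf e=\kappa+\gamma\inf g'$ is rational. ∎

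### Proof of Lemma 7.3

Fix a state and $\epsilon>0$. We use that every measurable function of the run is a limit in probability of functions of finite prefixes.

*Lower bound.* Fix $B$. For each value of $\alpha$, there are an experiment $\lambda$ and a rational vector $\rho$ such that $H_\lambda(\rho)\ge h(\alpha)-\epsilon$ and each $\rho_j$ is either $0$ or less than $\alpha_j$. Taking the first such pair in a fixed enumeration makes $(\lambda,\rho)$ a random variable with countably many values.

Choose a time $N$ and a pair $(\hat\lambda,\hat\rho)$ depending only on the first $N$ steps such that, outside an exceptional event of probability at most $\epsilon$,

- $(\hat\lambda,\hat\rho)=(\lambda,\rho)$, and
- $p_j(t)\ge\hat\rho_j$ for all $j$ and all times $t\ge N$ that the run reaches.

Let $\bar X$ write $\hat\lambda$ into the successive blocks that start at time $N$ or later, and blanks elsewhere.

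Fix any $\bar Z$, and condition on the first $N$ steps. Suppose that letter $i$ of $\hat\lambda$ names coin $j$. Let $s_i$ be the time of the first $Z_j$-node in the block carrying this letter, or $\infty$ if there is none. Put $\xi_i=0$ if $s_i<\infty$, $p_j(s_i)\ge\hat\rho_j$, and the next node exists and violates $A_j$. Otherwise put $\xi_i=1$.

When $s_i$ is finite, $\xi_1,\dots,\xi_{i-1}$ are determined by the run up to the stopping time $s_i$. So

$$\Pr[\xi_i=1\mid\xi_1,\dots,\xi_{i-1}]\ge\hat\rho_j.$$

The $\xi_i$ therefore dominate independent tosses with success probabilities $\hat\rho$. By monotonicity, they win $\hat\lambda$ with conditional probability at least $H_{\hat\lambda}(\hat\rho)$.

A non-exceptional run either has finitely many $B$-nodes, and then satisfies $\mathsf{win}$, or has the $\xi_i$ as its actual tosses. Hence

$$\Pr[\mathsf{win}]\ge\mathrm E\big(H_{\hat\lambda}(\hat\rho)\big)-\epsilon\ge F-3\epsilon.$$

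*Upper bound.* For $i\ge1$, put $\delta_i=\epsilon2^{-i}$ and choose an integer $M_i\ge\delta_i^{-3}$. Choose a time $N_i$ and an estimate $\alpha^i$, depending only on the first $N_i$ steps, such that $\|\alpha^i-\alpha\|_\infty\le\delta_i$ with probability at least $1-\delta_i$.

Define $B$ as follows. Block 1 starts at the root. The *candidates* for coin $j$ in block $i$ are the first $M_i$ times $t\ge N_i$ in that block with $p_j(t)\le\alpha^i_j+2\delta_i$. The block ends once all four coins have $M_i$ candidates.

Let $f_{ij}$ be the number of these candidates that are followed by an $A_j$-node, divided by $M_i$. The sum of $A_j(a_{t+1})-p_j(t)$ over the non-blocking candidates is a sum of at most $M_i$ martingale differences bounded by $1$. By Chebyshev's inequality, it exceeds $\delta_iM_i$ with probability at most $\delta_i$.

On an infinite run with accurate estimates, every block ends, by the definition of $\alpha$. Thus, outside an exceptional event of probability at most $5\epsilon$, the run is either finite or has infinitely many blocks and satisfies

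$$f_{ij}\le\alpha_j+4\delta_i\qquad\text{for all }i,j.$$

Now fix any $\bar X$. Draw $k_i$ uniformly from $\{1,\dots,M_i\}$, independently of each other and of the run. Let $Z_j$ contain the $k_i$-th candidate for coin $j$ in each block $i$.

On a fixed non-exceptional infinite run, the block labels do not depend on the $k_i$. If they do not spell an experiment, then $\mathsf{win}$ fails. If they spell an experiment $\lambda$, then its tosses are independent, and a toss of coin $j$ in block $i$ succeeds with probability $f_{ij}$. By monotonicity and coupling, $\mathsf{win}$ then has probability at most

$$H_\lambda(\alpha)+\sum_i4\delta_i\le h(\alpha)+4\epsilon.$$

The bound $h(\alpha)+4\epsilon$ also holds on finite runs, where $h(\alpha)=1$. By Fubini's theorem, some choice of the $k_i$ gives $\Pr[\mathsf{win}]\le F+9\epsilon$.

As $\epsilon$ was arbitrary, $\chi=F$. ∎
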